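# Learning POMDPs by Rarely Asking for Hindsight

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning a partially observable Markov decision process (POMDP) can take exponentially many episodes. It becomes sample-efficient if the latent states are revealed in hindsight, but existing guarantees for general POMDPs use order $T$ labeled episodes for $\sqrt T$ regret and order $1/\varepsilon^2$ for accuracy $\varepsilon$. We determine the optimal rates. We first show that with $Q$ labeled episodes, any algorithm has regret $\Omega(T/Q)$ unless $T$ is exponential in the horizon. We then give an algorithm whose regret on every tabular POMDP with $d$ parameters is $\tilde O(d\sqrt T+d^{3/2}T/Q)$. Thus, up to logarithms and factors polynomial in the model size, $\sqrt T$ labeled episodes are necessary and sufficient for $\sqrt T$ regret, and $1/\varepsilon$ are necessary and sufficient for sample-efficient learning to accuracy $\varepsilon$. The latter rate extends to arbitrarily large observation spaces. Conceptually, labels only need to make the problem linear, and unlabeled episodes can do the rest.

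## 1 Introduction

An agent that cannot see the state of its environment may be unable to tell whether its actions are making progress. As a result, learning a POMDP can require exponentially many episodes (Krishnamurthy et al., 2016). Lee et al. (2023) showed that this barrier disappears if the agent is told the latent states after each episode.

Such labels are expensive. A robot must be taken to a motion-capture room, or a patient must undergo an invasive test. Ordinary episodes, in which the agent sees only its observations and its return, are much cheaper. We would like the agent to learn mostly from these and to ask for labels rarely.

The goal of this paper is to find out how rarely. Whether full hindsight can be relaxed has been asked before (Shi et al., 2023; Guo et al., 2024). Those works weaken the content of each label and obtain positive results for subclasses of POMDPs. We pose the question in terms of the *number* of labeled episodes and allow every POMDP. To our knowledge, the best previous upper bound on that number scaled as $1/\varepsilon^2$, and the only lower bound was that zero does not suffice.

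### 1.1 Our model

The agent interacts with an unknown POMDP for $T$ episodes. It always sees its own observations and its return. It may also *query* an episode, which reveals that episode's latent states after it ends. We want the regret against the best observation-based policy to grow like $\sqrt T$ while the fraction of queried episodes vanishes.

### 1.2 Our assumptions

We make no observability, decodability, mixing or reachability assumption. We do assume that returns are visible in unqueried episodes. Some such feedback is necessary: if unqueried episodes reveal nothing, even a two-armed bandit requires order $1/\varepsilon^2$ queries.

### 1.3 Standard hindsight learning

The algorithm of Lee et al. (2023) estimates transitions and emissions from labeled episodes. Running it for $Q$ episodes and then committing gives regret of order $T/\sqrt Q$. They also prove that order $1/\varepsilon^2$ *episodes* are necessary, which does not say how many must be labeled. The difficulty in using the others is that the parameters of a general POMDP cannot be identified from observations.

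*Table 1: Dependence on $T$, $Q$ and $\varepsilon$, omitting logarithms and model size.*

| | Standard hindsight learning | This paper |
|---|---|---|
| Queries for $\sqrt T$ regret | $T$ | $\sqrt T$ |
| Queries for accuracy $\varepsilon$ | $1/\varepsilon^2$ | $1/\varepsilon$ |
| Regret with $Q\le T$ queries | $T/\sqrt Q$ | $\sqrt T+T/Q$ |

### 1.4 Our results

We first show that $Q$ queries leave an error of order $1/Q$, even if exponentially many unlabeled episodes are available (Theorem 4.1).

Our primary result is an algorithm that attains this rate (Theorem 5.3). It follows the scheme that Plaut et al. (2025) devised for avoiding catastrophe: a standard online learner makes a proposal, and the agent asks for help if the proposal is unfamiliar. On familiar proposals, the error that the learner cannot handle is a *product* of two small quantities. Each is of order $1/\sqrt Q$, which yields the rate $1/Q$.

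We also show that $1/\varepsilon$ remains the right rate when the observation space is huge and the model lies in a known finite class (Theorem 5.4).

Our rates in $T$, $Q$ and $\varepsilon$ are tight up to logarithms. We do not obtain the optimal dependence on model size, and our algorithms are not computationally efficient.

## 2 Related work

**Learning with hindsight.** The closest work is Lee et al. (2023). Kwon et al. (2021) earlier studied latent MDPs whose context is revealed in hindsight, and Cai et al. (2024) study privileged state information during training. In these hindsight models every training episode is labeled. When labels are free, the regret bound of Lee et al. depends better than ours on the numbers of states and observations. Guo et al. (2024) replace latent states by additional observations, and Shi et al. (2023) reveal some coordinates of the state. Without any help, polynomial guarantees are known under observability conditions (Jin et al., 2020; Liu et al., 2022).

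**Asking for help.** Plaut et al. (2025) study an agent that can ask a mentor for actions. We take three ideas from them: the two-part algorithm, the product of the frequency and cost of errors, and a counting argument for queries that is corrected for the proposer's mistakes. They assume a property called local generalization, whereas we prove its analogue. Russo et al. (2024) also obtain a $T/Q$ rate, for prediction with experts and best-action queries.

**Second-order errors.** Linearizing around a rough estimate to square its error is the principle behind one-step estimators (Le Cam, 1956) and orthogonal learning (Foster & Syrgkanis, 2023). Exploration driven by inverse counts appears in Ménard et al. (2021). Lemma B.1 is related to subadditivity of the Hellinger distance (Jayram, 2009; Foster et al., 2024).

**Linear and low-rank methods.** Our base learner is optimistic least squares (Russo & Van Roy, 2013), analyzed with the elliptical potential (Abbasi-Yadkori et al., 2011). It amplifies misspecification by the usual factor $\sqrt d$ (Lattimore et al., 2020). Appendix C uses barycentric spanners (Awerbuch & Kleinberg, 2008), which Liu & Moitra (2025) applied to low-rank sequence models. Its telescoping sum resembles the tangent-space projector for tensor trains (Lubich et al., 2015).

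## 3 Model

**POMDPs.** There are $S$ latent states, $A$ actions and $Y$ observations, and the horizon is $H$. Randomness enters at three kinds of *sites*:

- the initial site draws $s_1$;
- the emission site $s$ draws $y_h$ when $s_h=s$;
- the transition site $(s,a)$ draws $s_{h+1}$ when $(s_h,a_h)=(s,a)$.

A model $\theta$ assigns each site $c$ a distribution $\theta(\cdot|c)$ over its $n_c$ outcomes. We view $\theta$ as a vector of dimension $d=\sum_c n_c=S+SY+S^2A$. The true model is $\theta^*$. Step-dependent dynamics are covered by including the step in the state.

**Policies and returns.** A policy $\pi$ deterministically maps observation histories to actions. Given $\pi$, an episode consists of $m=2H$ draws $(z_1,\dots,z_m)=(s_1,y_1,\dots,s_H,y_H)$. Here $z_j\sim\theta(\cdot|c_j)$, and the site $c_j$ is determined by the earlier draws. The return $R\in[0,1]$ is a known function of the episode's states, observations and actions. Let $V_\theta(\pi)=\mathbb E^\pi_\theta[R]$ and $V^*=\max_\pi V_{\theta^*}(\pi)$.

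**Asking for hindsight.** In episode $t$ the agent chooses $\pi_t$, possibly at random, and sees the observations and the return $R_t$. If it queries the episode, it also sees $s_1,\dots,s_H$. Let $Q_T$ be the set of queried episodes. An algorithm has *budget* $Q$ if $|Q_T|\le Q$ always. Our lower bound lets the agent decide after seeing $R_t$, while our algorithms decide before the episode begins.

**Regret.** We define
$$\mathrm{Reg}_T=\sum_{t=1}^T\big(V^*-V_{\theta^*}(\pi_t)\big).$$
The agent may also output a policy, or a mixture of policies, $\hat\pi$. It is $\varepsilon$-optimal if $V_{\theta^*}(\hat\pi)\ge V^*-\varepsilon$.

**Misc.** Let $\mathrm{Hel}^2(p,q)=\sum_z(\sqrt{p(z)}-\sqrt{q(z)})^2\in[0,2]$. Recall that $\mathrm{Hel}$ is a metric, $\mathrm{Hel}^2$ is convex, $\mathrm{Hel}^2\le\mathrm{KL}$, and $\|p-q\|_1\le2\,\mathrm{Hel}(p,q)$. Logarithms are natural, $\tilde O$ hides polylogarithmic factors, and $1/0=\infty$.

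## 4 Error below $1/Q$ is impossible in general

The proof of the following theorem is in Appendix A. Here we give the intuition and the construction.

**Theorem 4.1.** *Let $A=2$, $Y\ge S\ge 2H$ and $H\ge1+4\log(4T+4)$. Any algorithm with budget $Q\ge1$ satisfies*
$$\sup_{\theta^*,R}\frac{\mathbb E[\mathrm{Reg}_T]}{T},\quad \sup_{\theta^*,R}\mathbb E\big[V^*-V_{\theta^*}(\hat\pi)\big]\ \ge\ \frac12\min\Big\{1,\frac{SY}{96HQ}\Big\}.$$

Rearranging gives a bound on queries.

**Corollary 4.2.** *Under the same conditions, guaranteeing expected suboptimality at most $\varepsilon<1/2$ requires $Q\ge SY/(192H\varepsilon)$.*

In this regime $d\le4SY$. Taking $H=\Theta(\log T)$ therefore gives regret $\tilde\Omega(\min\{T,dT/Q\})$. Some restriction on $T$ is unavoidable, since with enough episodes the agent can simply try every policy. Regret $\Omega(\sqrt T)$ is also unavoidable for every budget, because two-armed bandits are a special case.

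### 4.1 Intuition

We start from the combination lock of Krishnamurthy et al. (2016), in which a reward requires a long run of correct actions. We make the lock active with only a small probability $\gamma$, and we make inactive episodes look exactly like active ones. The agent then cannot aim its queries, so only a $\gamma$ fraction of them are informative. Using many locks, each with a large secret, supplies the factor $SY/H$.

### 4.2 Formal definition of construction

Let $L=H-1$, $J=\lfloor S/(2H)\rfloor$, $W=\lfloor Y/2\rfloor$ and $\gamma=\min\{1,JW/(8Q)\}$. An instance is indexed by a secret $f:[J]\times[L]\times[W]\to\{0,1\}$. Its states are entrances $j\in[J]$, live states $(j,h,x)\in[J]\times[L]\times\{0,1\}$, and one absorbing dead state. The actions are $0$ and $1$.

1. The episode starts at a uniform entrance $j$, which emits $j$. With probability $\gamma$ the next state is $(j,1,x)$ for a uniform bit $x$. Otherwise it is the dead state.
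2. State $(j,h,x)$ emits $(i,\,x\oplus f(j,h,i))$ for a uniform $i\in[W]$. The dead state emits a uniform element of $[W]\times\{0,1\}$.
3. For $h<L$, action $x$ leads from $(j,h,x)$ to $(j,h+1,x')$ for a fresh uniform bit $x'$. All other transitions from live states lead to the dead state.
4. The return is $1$ if the last state is some $(j,L,x)$ and the last action is $x$. Otherwise it is $0$.

This uses $J(2H-1)+1\le S$ states and, reusing symbols, $\max\{J,2W\}\le Y$ observations. A policy that knows $f$ can decode every $x$, so $V^*=\gamma$.

## 5 Achieving $\sqrt T$ regret with $\sqrt T$ queries

This section presents the algorithm and sketches its analysis. Full proofs are in Appendices B and C.

### 5.1 Intuition behind the algorithm

Algorithm 1 has two components: (1) run optimistic least squares on the returns, and (2) ask for hindsight when the proposed policy is unfamiliar.

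Suppose the labels determine the law of an episode up to total variation $\sqrt\eta$. An estimated model then goes wrong with probability about $\sqrt\eta$, so trusting it costs about $\sqrt\eta$ per episode. This is the standard analysis.

However, the model also predicts the *consequence* of each way of going wrong, again up to about $\sqrt\eta$. The total predicted consequence is linear in the unknown parameter error, so it can be learned from returns alone, as in a linear bandit. What remains is the frequency of errors times the misjudgment of their cost, which is about $\eta$.

### 5.2 Local generalization

Let $b$ assign a number $b(c)\in[0,2]$ to each site. Models $\theta,\theta'$ are *$b$-close* if $\mathrm{Hel}^2(\theta(\cdot|c),\theta'(\cdot|c))\le b(c)$ for every $c$. The *unfamiliarity* of $\pi$ under $\theta$ is
$$u_b(\theta,\pi)=\mathbb E_\theta^\pi\Big[\min\Big\{1,\sum_{j=1}^m b(c_j)\Big\}\Big].$$
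The next lemma formalizes the intuition above.

**Lemma 5.1.** *Suppose $u_b(\theta,\pi)\le\eta$ with $\eta\in(0,1]$, and let $\zeta=14\eta\log(em^2/\eta)$.*

*(a) There is $\phi\in[0,m]^d$ such that every $\theta'$ that is $b$-close to $\theta$ satisfies*
$$\big|V_{\theta'}(\pi)-V_\theta(\pi)-\langle\phi,\theta'-\theta\rangle\big|\le\zeta.$$

*(b) For every such $\theta'$ and every function $g\in[-1,1]$ of the episode,*
$$\big|\mathbb E^\pi_{\theta'}[g]-\mathbb E^\pi_\theta[g]-\langle\nabla_\theta\mathbb E^\pi_\theta[g],\theta'-\theta\rangle\big|\le4m\zeta.$$

The lemma needs no lower bound on any probability, and the two models may have different supports.

---

**Algorithm 1** asks for hindsight only on unfamiliar policies.

Inputs: $T$, $\eta\in(0,1]$, $\delta\in(0,1)$. Set $\iota=\log(3d(mT+1)/\delta)$, $\kappa_c=8n_c\iota$ and $\beta=3d\iota$.

For $t=1,\dots,T$:

1. Let $N_t(c)$ be the number of draws at $c$ in earlier queried episodes, and let $\hat p_t(\cdot|c)$ be their empirical distribution. Set $b_t(c)=\min\{2,\kappa_c/N_t(c)\}$.
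2. Let $\mathcal L_t$ be the set of models with $\mathrm{Hel}^2(\theta(\cdot|c),\hat p_i(\cdot|c))\le\kappa_c/(4N_i(c))$ whenever $i\le t$ and $N_i(c)>0$.
3. Let $\ell_t(\theta)=\sum_{i<t}(V_\theta(\pi_i)-R_i)^2$ and $\Theta_t=\{\theta\in\mathcal L_t:\ell_t(\theta)\le\min_{\theta'}\ell_t(\theta')+\beta\}$.
4. Choose $(\theta_t,\pi_t)$ to maximize $V_\theta(\pi)$ over $\theta\in\Theta_t$ and all $\pi$. If $\Theta_t$ is empty, choose arbitrarily.
5. Run $\pi_t$, and query if and only if $u_{b_t}(\theta_t,\pi_t)>\eta/7$.

---

### 5.3 Main result

We begin with bounds for a general threshold $\eta$.

**Theorem 5.2.** *For every POMDP, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$|Q_T|\le\frac{5000\,d\iota^2}{\eta},\qquad \mathrm{Reg}_T\in\tilde O\Big(\frac d\eta+d\sqrt T+\sqrt d\,\eta T\Big).$$

Tuning $\eta$ gives the rates in Table 1.

**Theorem 5.3.** *For every POMDP, each of the following can be achieved with probability at least $1-\delta$:*

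1. *regret $\tilde O(d\sqrt T)$ with $\tilde O(\sqrt{dT})$ queries;*
2. *regret $\tilde O(d\sqrt T+d^{3/2}T/Q)$ with any budget $Q\ge1$;*
3. *an $\varepsilon$-optimal output with $\tilde O(d^2/\varepsilon^2)$ episodes and $\tilde O(d^{3/2}/\varepsilon)$ queries.*

We point out three features of these guarantees.

**Costly labels.** If each query costs a constant, regret plus query cost is still $\tilde O(d\sqrt T)$. Learning only from labeled episodes and then committing gives order $T^{2/3}$.

**Long episodes.** For fixed $d$, the bounds depend on $H$ only logarithmically.

**Large observation spaces.** The dependence on $Y$ can be replaced by the logarithm of the size of a model class:

**Theorem 5.4.** *Suppose $\theta^*$ lies in a known finite class $\mathcal M$, and $R$ depends only on observations and actions. There is an algorithm that, with probability at least $1-\delta$, outputs an $\varepsilon$-optimal policy using*
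$$\tilde O\Big(\frac{S^3A^2H^2\log(|\mathcal M|/\delta)}{\varepsilon}\Big)\ \text{queries and}\quad \tilde O\Big(\frac{S^6A^3H^3\log(|\mathcal M|/\delta)}{\varepsilon^2}\Big)\ \text{episodes.}$$
*These bounds do not depend on $Y$.*

### 5.4 Proof sketch

On unqueried episodes, Lemma 5.1(a) shows that the values of all plausible models are linear in their parameters, up to error $\zeta$. The features depend on $\theta^*$ and are unknown, but optimistic least squares does not need to know them. The regret bound then follows as for a misspecified linear bandit.

To bound the queries, we would like to say that each one adds data at poorly known sites, which can only happen a limited number of times (Lemma B.4). However, unfamiliarity is computed under the proposed model $\theta_t$, while data comes from $\theta^*$. The real episode may never visit the sites that triggered the query. Plaut et al. (2025) meet the same obstacle when the proposed action differs from the mentor's, and charge those queries to the proposer's mistakes. We do likewise: the proposed model can err only to the extent that the episode passes through poorly known sites. Lemma B.1 shows that this correction costs at most a factor of 7.

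## 6 Conclusion and future work

We showed that general POMDPs can be learned at the rate $\sqrt T$ while the fraction of labeled episodes decays like $1/\sqrt T$, and that this decay is optimal for polynomial guarantees.

**Remaining technical questions.** Our upper and lower bounds on the coefficient of $T/Q$ differ by $\sqrt d$ and logarithmic factors. The leading term $d\sqrt T$ may also be improvable.

**Computation.** Algorithm 1 optimizes jointly over models and policies, whereas the tabular algorithm of Lee et al. (2023) needs only a planner for known POMDPs. This suggests the following question:

*Can $\sqrt T$ regret with $\sqrt T$ queries be achieved in polynomial time given a POMDP planner?*

## Impact statement

This work is theoretical. Reducing the need for latent-state labels could lower the cost of learning where measurements are expensive or invasive. Our bounds concern expected returns and do not make individual episodes safe.

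## A Proof of Theorem 4.1

### A.1 Proof notation

Draw $f$ uniformly at random. Conditional on $f$ and on the episode so far, each observation after the entrance is uniform. Episode $t$ can therefore be generated as follows.

1. Independently of $f$ and of each other, draw a uniform lock $j_t\in[J]$, a coin $\xi_t\sim\mathrm{Bernoulli}(\gamma)$, and uniform observations $(i_{t,h},e_{t,h})\in[W]\times\{0,1\}$ for $h\in[L]$.
2. Call the episode *active* if $\xi_t=1$. The correct action at level $h$ is $e_{t,h}\oplus f(j_t,h,i_{t,h})$.
3. Set $R_t=1$ if the episode is active and all $L$ actions are correct, and $R_t=0$ otherwise.

Answering a query requires no entry of $f$ if the episode is inactive, and at most the $L$ entries $f(j_t,h,i_{t,h})$ if it is active. A lock is *open* once at least $W/2$ of its active episodes have been queried, and *closed* before that. We treat the output $\hat\pi$ as the policy of an extra episode $T+1$.

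### A.2 Proof roadmap

We compare the real interaction with a surrogate in which closed locks never show a reward. In the surrogate, few locks open and closed locks are almost never solved. The second fact also implies that the two interactions almost always coincide.

### A.3 Proof

The surrogate uses the same randomness as the real interaction, but shows the agent return $0$ whenever $j_t$ is closed at the start of the episode. Extend the algorithm arbitrarily, within its budget, to transcripts that cannot really occur. Until the last step of the proof, all variables refer to the surrogate, and $R_t$ is the true return of its episode $t$.

**Few locks open.** Let $Z$ count the episodes that are active, are queried, and begin with their lock closed. When $j_t$ is closed, everything the agent sees before deciding to query is independent of $\xi_t$. Hence $\mathbb E[Z]\le\gamma Q$. Each open lock contributes at least $W/2$ to $Z$. Since $j_t$ is uniform and independent of the past,
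$$\Pr[j_t\text{ is open}]\le\frac{2\gamma Q}{JW}\le\frac14 .$$

**Closed locks are rarely solved.** Sample the entries of $f$ only as the transcript needs them: $L$ entries at each active query, and all entries of a lock when it opens. Conditional on the process so far, the unsampled entries are independent uniform bits.

At each level of a closed lock, fewer than half of the entries have been sampled. The indices $i_{t,h}$ are independent and uniform. Given the observations, each level whose entry is unsampled is answered correctly with probability $1/2$, independently. Therefore
$$\Pr[R_t=1\text{ and }j_t\text{ is closed}]\le\gamma(3/4)^L. \tag{1}$$
Combining the two displays, $\mathbb E[V_{\theta^*}(\pi_t)]=\Pr[R_t=1]\le\gamma/4+\gamma(3/4)^L$.

**Returning to the real interaction.** The two interactions choose the same policies unless the event in (1) occurs for some $t\le T$. This has probability at most $T(3/4)^L$. All policy values lie in $[0,\gamma]$. So for every $t\le T+1$, the real interaction satisfies
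$$\mathbb E[V_{\theta^*}(\pi_t)]\le\frac\gamma4+\gamma(T+1)(3/4)^L\le\frac\gamma2,$$
where we used $(3/4)^L\le e^{-L/4}\le1/(4T+4)$.

Finally, $V^*=\gamma$ and $JW\ge\frac S{4H}\cdot\frac Y3$. Both claimed bounds thus hold on average over $f$, and hence for the suprema. ∎

## B Proof of Theorems 5.2 and 5.3

### B.1 Proof notation

Fix $b$ and $\pi$.

1. Let $B_j=\sum_{i\le j}b(c_i)$ and $F=\min\{1,B_m\}$, so that $u_b(\theta,\pi)=\mathbb E^\pi_\theta[F]$.
2. Let $K$ be the largest $j\in\{0,\dots,m\}$ with $B_j\le1$. The event $\{j\le K\}$ is determined by $z_1,\dots,z_{j-1}$.
3. The *stopped episode* is $(z_1,\dots,z_K)$. It determines $F$. Also $B_K\le F$ and $\mathbf 1\{K<m\}\le F$.

We use Ville's inequality: a nonnegative supermartingale starting at 1 ever reaches $1/\delta$ with probability at most $\delta$.

### B.2 Proof roadmap

1. Show that close models roughly agree on unfamiliarity (Lemma B.1).
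2. Prove local generalization (Lemma 5.1).
3. Show that both confidence sets are valid (Lemmas B.2 and B.3).
4. Bound the total unfamiliarity of queried episodes (Lemma B.4).
5. Combine these with a linear bandit analysis.

### B.3 Proof

**Lemma B.1.** *If $\theta$ and $\theta'$ are $b$-close, then $u_b(\theta',\pi)\le7u_b(\theta,\pi)$.*

*Proof.* Write $u=u_b(\theta,\pi)$ and $u'=u_b(\theta',\pi)$. Let $p,p'$ be the laws of the stopped episode. For a prefix $v$ at which the stopped episode continues, let $p(v),p'(v)$ be its probabilities and $c(v)$ the next site. Then
$$\sum_z\sqrt{p(vz)p'(vz)}=\sqrt{p(v)p'(v)}\Big(1-\tfrac12\mathrm{Hel}^2\big(\theta(\cdot|c(v)),\theta'(\cdot|c(v))\big)\Big).$$
Telescoping over all such prefixes and applying Cauchy–Schwarz gives
$$\mathrm{Hel}^2(p,p')\le\sum_v\sqrt{p(v)p'(v)}\,b(c(v))\le\sqrt{\mathbb E_\theta[B_K]\,\mathbb E_{\theta'}[B_K]}\le\sqrt{uu'}.$$
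Since $F\le1$, the triangle inequality gives
$$\sqrt{u'}=\big\|\sqrt{Fp'}\big\|_2\le\big\|\sqrt{Fp}\big\|_2+\mathrm{Hel}(p,p')\le\sqrt u+(uu')^{1/4}.$$
If $u=0$, then $u'=0$. Otherwise $x=(u'/u)^{1/4}$ satisfies $x^2\le1+x$, so $x^4\le((1+\sqrt5)/2)^4<7$. ∎

*Proof of Lemma 5.1.* **Part (a).** Define the polynomial
$$G(\vartheta)=\sum_{z_1,\dots,z_m}R\cdot\mathbf 1\{K=m\}\prod_{j=1}^m\vartheta(z_j|c_j),$$
and let $\phi=\nabla G(\theta)$. Each partial derivative is a sum over the $m$ possible positions of the differentiated factor. Each position contributes a number in $[0,1]$, so $\phi\in[0,m]^d$.

Let $\theta_\lambda=(1-\lambda)\theta+\lambda\theta'$ and $q(\lambda)=G(\theta_\lambda)$, and write $\mathbb E_\lambda$ for $\mathbb E^\pi_{\theta_\lambda}$. By convexity, $\theta_\lambda$ is $b$-close to $\theta$. Lemma B.1 gives $\mathbb E_\lambda[F]\le7\eta$ for all $\lambda\in[0,1]$.

Fix $\lambda\in(0,1)$. An episode of probability zero under $\theta_\lambda$ has probability zero along the whole segment and can be ignored. On the others define
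$$\sigma_j=\frac{\theta'(z_j|c_j)-\theta(z_j|c_j)}{\theta_\lambda(z_j|c_j)}.$$
Under $\theta_\lambda$, conditional on the earlier draws, $\sigma_j$ has mean zero and mean absolute value at most 2. Its conditional second moment is at most
$$\frac1{\min\{\lambda,1-\lambda\}}\sum_z\frac{(\theta'(z|c_j)-\theta(z|c_j))^2}{\theta'(z|c_j)+\theta(z|c_j)}\le\frac{2b(c_j)}{\min\{\lambda,1-\lambda\}},$$
because $(x-x')^2\le2(x+x')(\sqrt x-\sqrt{x'})^2$.

Differentiating the product twice yields
$$q''(\lambda)=\mathbb E_\lambda\Big[R\,\mathbf 1\{K=m\}\Big(\big(\textstyle\sum_{j\le K}\sigma_j\big)^2-\sum_{j\le K}\sigma_j^2\Big)\Big].$$
The two terms in the inner difference are nonnegative. They have equal expectations, because the $\sigma_j\mathbf 1\{j\le K\}$ are martingale differences. Their common multiplier lies in $[0,1]$, so
$$|q''(\lambda)|\le\mathbb E_\lambda\Big[\sum_{j\le K}\sigma_j^2\Big]\le\frac{2\,\mathbb E_\lambda[B_K]}{\min\{\lambda,1-\lambda\}}\le\frac{14\eta}{\min\{\lambda,1-\lambda\}}. \tag{2}$$
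We also have $|q''(\lambda)|\le\sum_{i\ne j}\mathbb E_\lambda|\sigma_i\sigma_j|\le4m^2$. By Taylor's theorem, splitting the integral at $\eta/m^2$,
$$|q(1)-q(0)-q'(0)|\le\int_0^1(1-\lambda)|q''(\lambda)|\,d\lambda\le\int_0^1\min\Big\{4m^2,\frac{14\eta}\lambda\Big\}d\lambda\le4\eta+14\eta\log\frac{m^2}\eta.$$
Both $V_\theta(\pi)-q(0)$ and $V_{\theta'}(\pi)-q(1)$ lie in $[0,7\eta]$, since $\mathbf 1\{K<m\}\le F$. Also $q'(0)=\langle\phi,\theta'-\theta\rangle$. The total error is at most $11\eta+14\eta\log(m^2/\eta)\le\zeta$.

**Part (b).** Repeat the argument with $(g+1)/2$ in place of $R$ and with $K$ replaced by $m$. Since $B_m\le2mF$, the last bound in (2) grows by a factor of $2m$. The remainder is then at most $2m\zeta$, and rescaling to $g$ doubles it. ∎

**Lemma B.2.** *With probability at least $1-\delta/3$, we have $\theta^*\in\mathcal L_t$ for all $t$. Any two models in $\mathcal L_t$ are $b_i$-close for every $i\le t$.*

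*Proof.* Queries are decided in advance, so we may generate the draws at $c$ in queried episodes from a fixed i.i.d. sequence with law $\theta^*(\cdot|c)$. By the method of types (Cover & Thomas, 2006, Theorem 11.2.1), the empirical distribution $\hat p$ of its first $N$ terms satisfies
$$\Pr\big[\mathrm{KL}(\hat p\,\|\,\theta^*(\cdot|c))>x\big]\le(N+1)^{n_c}e^{-Nx}.$$
For $x=\kappa_c/(4N)$ and $N\le mT$, this is at most $e^{-\iota}$. A union bound over $N$ and the at most $d$ sites proves the first claim. The second follows from the triangle inequality for $\mathrm{Hel}$. ∎

**Lemma B.3.** *Let $\Delta_i(\theta)=V_\theta(\pi_i)-V_{\theta^*}(\pi_i)$. With probability at least $1-\delta/3$, for all $t\le T$ and all models $\theta$,*
$$\ell_t(\theta)-\ell_t(\theta^*)\ge\frac12\sum_{i<t}\Delta_i(\theta)^2-\beta.$$

*Proof.* Let $e_i=R_i-V_{\theta^*}(\pi_i)$. The left side equals $\sum_{i<t}(\Delta_i^2-2\Delta_ie_i)$. For fixed $\theta$, Hoeffding's lemma shows that $\exp\big(\sum_{i<t}(2\Delta_ie_i-\Delta_i^2/2)\big)$ is a supermartingale.

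Apply Ville's inequality to each of the at most $(dmT+1)^d$ models whose entries are multiples of $1/(dmT)$. A union bound proves the claim for these models with $d\iota$ in place of $\beta$.

Any model can be rounded to one of them with $\ell_1$ error at most $1/(mT)$ at each site. This changes every value by at most $1/(2T)$, and hence changes the two sides by at most $3/2$ in total. Finally, $d\iota+3/2\le\beta$. ∎

**Lemma B.4.** *Consider any algorithm that decides on each query before the episode. Let $b_t(c)=\min\{2,\kappa_c/N_t(c)\}$ with $\kappa_c\ge1$. With probability at least $1-\delta/3$, for all $n$,*
$$\sum_{t\in Q_n}u_{b_t}(\theta^*,\pi_t)\le12\Big(\sum_c\kappa_c\Big)\log(1+mn)+2\log(3/\delta).$$

*Proof.* Let $F_t$ be the realized value of $F$ in a queried episode $t$, and let $\nu_t(c)=N_{t+1}(c)-N_t(c)$. We have $b_t(c)\le3\kappa_c/(N_t(c)+\kappa_c)$, and $\min\{1,x\}\le2\log(1+x)$ for $x\ge0$. Thus
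$$F_t\le\sum_c3\kappa_c\min\Big\{1,\frac{\nu_t(c)}{N_t(c)+\kappa_c}\Big\}\le\sum_c6\kappa_c\log\frac{N_{t+1}(c)+\kappa_c}{N_t(c)+\kappa_c}.$$
Summing over $t\in Q_n$ gives at most $6(\sum_c\kappa_c)\log(1+mn)$.

Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\big(\sum_{t\in Q_n}(u_{b_t}(\theta^*,\pi_t)/2-F_t)\big)$ is a supermartingale. Ville's inequality completes the proof. ∎

*Proof of Theorem 5.2.* Assume the events of Lemmas B.2, B.3 and B.4. Then $\theta^*\in\Theta_t$ for all $t$. Since $\ell_t(\theta_t)\le\ell_t(\theta^*)+\beta$, Lemma B.3 also gives
$$\sum_{i<t}\Delta_i(\theta_t)^2\le4\beta. \tag{3}$$

**Queries.** The models $\theta_t$ and $\theta^*$ are $b_t$-close. By Lemma B.1, every queried episode has $u_{b_t}(\theta^*,\pi_t)>\eta/49$. Since $\sum_c\kappa_c=8d\iota$, Lemma B.4 gives $|Q_T|\,\eta/49\le98d\iota^2$. This proves the query bound.

**Regret.** Let $U$ be the set of unqueried episodes. For $i\in U$, Lemma B.1 gives $u_{b_i}(\theta^*,\pi_i)\le\eta$. Let $\phi_i$ be the vector from Lemma 5.1(a) for $\theta^*$, $b_i$ and $\pi_i$. Write $x_t=\theta_t-\theta^*$. By Lemma B.2,
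$$|\Delta_i(\theta_t)-\langle\phi_i,x_t\rangle|\le\zeta\qquad\text{for all }i\in U\text{ and }t\ge i. \tag{4}$$
Let $\Lambda_t=I+\sum_{i\in U,\,i<t}\phi_i\phi_i^\top$. From (3), (4) and $\|x_t\|_2^2\le d$,
$$x_t^\top\Lambda_tx_t\le\rho^2:=d+8\beta+2T\zeta^2.$$
For $t\in U$, let $w_t^2=\phi_t^\top\Lambda_t^{-1}\phi_t$ with $w_t\ge0$. By optimism, (4), Cauchy–Schwarz and $\rho\ge1$,
$$V^*-V_{\theta^*}(\pi_t)\le\Delta_t(\theta_t)\le\min\{1,\zeta+\rho w_t\}\le\zeta+\rho\min\{1,w_t\}.$$
For $t\in U$ we have $\det\Lambda_{t+1}=(1+w_t^2)\det\Lambda_t$. Also $\operatorname{tr}\Lambda_{T+1}\le d(1+Tm^2)$. Hence
$$\sum_{t\in U}\min\{1,w_t^2\}\le2\log\det\Lambda_{T+1}\le2d\log(1+Tm^2)\le4d\iota.$$
Each queried episode contributes regret at most 1. By Cauchy–Schwarz,
$$\mathrm{Reg}_T\le|Q_T|+T\zeta+2\rho\sqrt{d\iota T}\in O\Big(\frac{d\iota^2}\eta+d\iota\sqrt T+T\zeta\sqrt{d\iota}\Big).$$
Since $\zeta\in\tilde O(\eta)$, the theorem follows. ∎

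*Proof of Theorem 5.3.* For item 1, take $\eta=\sqrt{d/T}$. For item 2, take $\eta=\max\{\sqrt{d/T},5000d\iota^2/Q\}$ and refuse any query that would exceed the budget. On the event of Theorem 5.2, no query is refused. In either case, if $\eta>1$, the claimed regret bound follows from $\mathrm{Reg}_T\le T$ without any queries.

For item 3, apply item 1 and output the uniform mixture of $\pi_1,\dots,\pi_T$. Its suboptimality is $\mathrm{Reg}_T/T$, so $T\in\tilde O(d^2/\varepsilon^2)$ suffices. ∎

## C Generalizing to large observation spaces

When $Y$ is huge, we cannot afford a linear bandit in dimension $d$. Instead, we show that a small set of policies controls every first-order change in the law of the observations.

**Lemma C.1.** *For every model $\hat\theta$ there is a set $\Pi_0$ of at most $2S^2AH$ policies with the following property. Let $\Delta$ be any difference of two models, and let $D(\pi,g)=\langle\nabla\mathbb E^\pi_{\hat\theta}[g],\Delta\rangle$. Then*
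$$\max_{\pi,g}|D(\pi,g)|\le3S^2AH\max_{\pi\in\Pi_0,\,g}|D(\pi,g)|,$$
*where $g$ ranges over $[-1,1]$-valued functions of the observations and actions.*

*Proof.* **Tests.** A *letter* is a pair $e=(y,a)$, and a *word* is a sequence of letters. A *test* of length $k$ is a $[-1,1]$-valued function on words of length $k$ that is supported on the words consistent with some $k$-step policy. Tests of length 0 are scalars in $[-1,1]$.

If $\alpha$ and $\omega$ are tests, so is $(\alpha\otimes\omega)(v,v')=\alpha(v)\omega(v')$; its policy runs the two policies in succession. If $\psi$ is a test, so is $\psi(v,\cdot)$ for each prefix $v$.

Let $\mu$ be the initial distribution, and let $M(y,a)$ be the $S\times S$ matrix with $(s',s)$ entry $\theta(s'|s,a)\theta(y|s)$. For $v=e_1\cdots e_k$, let $M(v)=M(e_k)\cdots M(e_1)$. For functions $\alpha,\omega$ on words, define
$$x_v=M(v)\mu,\qquad x(\alpha)=\sum_v\alpha(v)x_v,\qquad r(\omega)=\sum_v\omega(v)\mathbf 1^\top M(v).$$
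These are evaluated at $\hat\theta$, and a dot denotes the derivative in direction $\Delta$.

A pair $(\pi,g)$ corresponds to a test $\psi$ of length $H$ with $\mathbb E^\pi[g]=\mathbf 1^\top x(\psi)$. We write $D(\psi)$ for $D(\pi,g)$ and extend $D$ linearly to all functions on words of length $H$. For any $k$, the product rule gives
$$D(\psi)=\sum_{|v|=k}\big(\dot r(\psi(v,\cdot))\,x_v+r(\psi(v,\cdot))\,\dot x_v\big). \tag{5}$$

**Choosing $\Pi_0$.** Every compact subset of $\mathbb R^S$ contains a basis of its span in which all its elements have coordinates in $[-1,1]$ (Awerbuch & Kleinberg, 2008). For each $k\in\{0,\dots,H\}$, apply this fact twice:

- The set of $x(\alpha)$ over tests of length $k$ yields at most $S$ tests $\alpha^k_i$, with coordinate functionals $\xi^k_i$.
- The set of $r(\omega)$ over tests of length $H-k$ yields at most $S$ tests $\omega^k_j$, with coordinate functionals $\chi^k_j$.

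We may take $\alpha_1^0=\omega_1^H=1$. Fix a policy for each of these tests. For $k\in[H]$ and all $i,j,a$, put into $\Pi_0$ the policy of $\alpha^{k-1}_i\otimes\omega^{k-1}_j$, and the policy that follows $\alpha^{k-1}_i$, plays $a$, and then follows $\omega^k_j$. Then $|\Pi_0|\le2S^2AH$, and $\Pi_0$ does not depend on $\Delta$. Let $D_0=\max_{\pi\in\Pi_0,g}|D(\pi,g)|$.

**Telescoping.** Fix a test $\psi$ of length $H$ with policy $\pi$. For $|v|=k$, define
$$\psi_k(v,\cdot)=\sum_j\chi^k_j\big(r(\psi(v,\cdot))\big)\,\omega^k_j.$$
All coefficients lie in $[-1,1]$, and $r(\psi_k(v,\cdot))=r(\psi(v,\cdot))$. We have $\psi_H=\psi$ and $|D(\psi_0)|\le SD_0$.

Let $\Gamma=\psi_k-\psi_{k-1}$. For $|v|=k-1$,
$$r(\psi_k(v,\cdot))=\sum_er(\psi(ve,\cdot))M(e)=r(\psi(v,\cdot)),$$
so $r(\Gamma(v,\cdot))=0$. Also $\Gamma(v,\cdot)=0$ unless $v$ is consistent with $\pi$. Applying (5) to $\Gamma$, expanding $x_v$ in the basis, and applying (5) again gives
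$$D(\Gamma)=\sum_v\dot r(\Gamma(v,\cdot))\,x_v=\sum_i\sum_v\xi^{k-1}_i(x_v)\,D\big(\alpha^{k-1}_i\otimes\Gamma(v,\cdot)\big),$$
where $v$ ranges over words of length $k-1$ consistent with $\pi$.

For each $i$, the function $v\mapsto\operatorname{sign}\xi^{k-1}_i(x_v)$ on these words is a test, so $\sum_v|\xi^{k-1}_i(x_v)|\le1$.

Next, split $\psi_k(v,\cdot)$ according to $j$ and the action in its first letter, and split $\psi_{k-1}(v,\cdot)$ according to $j$. This writes $\alpha^{k-1}_i\otimes\Gamma(v,\cdot)$ as a sum of at most $SA+S$ tests whose policies lie in $\Pi_0$. Hence $|D(\Gamma)|\le S^2(A+1)D_0$. Summing over $k$,
$$|D(\psi)|\le\big(S+S^2(A+1)H\big)D_0\le3S^2AH\,D_0.\qquad∎$$

*Proof of Theorem 5.4.* Let $\iota'=\log(3(1+S+SA)|\mathcal M|/\delta)$ and $b_t(c)=\min\{2,2\iota'/N_t(c)\}$. The parameters $\eta\in(0,1]$ and $n$ are chosen at the end.

**Phase 1: ask until every policy is familiar.** At each site $c$, let $\hat\theta_t(\cdot|c)$ maximize the likelihood of the labeled draws over $\{\theta(\cdot|c):\theta\in\mathcal M\}$. While some $\pi$ has $u_{b_t}(\hat\theta_t,\pi)>\eta$, run such a policy and query.

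Fix a site, write $p=\theta^*(\cdot|c)$, and let $q$ be a candidate distribution. Over the labeled draws $z_1,z_2,\dots$ at this site, the process
$$e^{N\mathrm{Hel}^2(p,q)/2}\prod_{i\le N}\sqrt{q(z_i)/p(z_i)} \tag{6}$$
is a supermartingale in $N$. The product is at least 1 when $q$ maximizes the likelihood. By Ville's inequality and a union bound, with probability at least $1-\delta/3$, the models $\hat\theta_t$ and $\theta^*$ are $b_t$-close for all $t$.

Lemma B.1 then shows that every episode of this phase has $u_{b_t}(\theta^*,\pi_t)>\eta/7$. On the event of Lemma B.4, the phase can reach $n_1$ episodes only if
$$n_1\eta/7\le24(1+S+SA)\iota'\log(1+mn_1)+2\iota'.$$
It therefore ends after $\tilde O(SA\iota'/\eta)$ queries. Let $\hat\theta$ and $b$ be the final values. Let $\mathcal M'$ be the set of models in $\mathcal M$ that are $b$-close to $\hat\theta$, which includes $\theta^*$.

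**Phase 2: learn without asking.** Construct $\Pi_0$ from $\hat\theta$ and run each of its policies $n$ times without querying. Let $\tilde\theta$ maximize the likelihood of these observations over $\mathcal M'$, and output an optimal policy for $\tilde\theta$.

Conditional on Phase 1, these episodes are independent, and we can apply the argument used for (6) to their joint likelihood. With probability at least $1-\delta/3$, for each $\pi\in\Pi_0$, the observation laws under $\tilde\theta$ and $\theta^*$ have squared Hellinger distance at most $2\iota'/n$. For these policies, $|\mathbb E^\pi_{\tilde\theta}[g]-\mathbb E^\pi_{\theta^*}[g]|\le2\sqrt{2\iota'/n}$ for all $g$ as in Lemma C.1.

**Combining the phases.** Every policy satisfies $u_b(\hat\theta,\pi)\le\eta$. Apply Lemma 5.1(b) around $\hat\theta$ to both $\tilde\theta$ and $\theta^*$. With $\Delta=\tilde\theta-\theta^*$, this gives
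$$\big|\mathbb E^\pi_{\tilde\theta}[g]-\mathbb E^\pi_{\theta^*}[g]-D(\pi,g)\big|\le8m\zeta$$
for all $\pi$ and $g$. By Lemma C.1,
$$\max_\pi|V_{\tilde\theta}(\pi)-V_{\theta^*}(\pi)|\le8m\zeta+3S^2AH\Big(8m\zeta+2\sqrt{2\iota'/n}\Big).$$
The right side is at most $\varepsilon/2$ for some $\eta\in\tilde\Theta(\varepsilon/(S^2AH^2))$ and $n\in O(S^4A^2H^2\iota'/\varepsilon^2)$. The output is then $\varepsilon$-optimal. Phase 1 uses $\tilde O(S^3A^2H^2\iota'/\varepsilon)$ queried episodes, and Phase 2 uses $n|\Pi_0|\in O(S^6A^3H^3\iota'/\varepsilon^2)$ unqueried episodes. ∎
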